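# Mediated Uncoupled Learning with Bregman Divergences: Short Proofs of the Excess Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mediated uncoupled learning* (MU-learning) estimates $\mathbf E[Y\mid X]$ from one sample of $(X,U)$ and an independent sample of $(U,Y)$. Yamane, Chevaleyre, Ishida and Yger (2023) gave excess risk bounds for a two-step and a joint MU-learning method with a general Bregman loss. We give short, self-contained proofs of both bounds under the original assumptions. For the two-step method, we compare the learned predictor directly with $\mathbf E[Y\mid X]$, which removes the intermediate regression function on which the original proof is built. For both methods, the statistical estimates come from one lemma, because a Bregman loss is Lipschitz in the gradient of its generator. The resulting complexity terms are smaller, and the bias term of the joint method is halved.

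## 1 INTRODUCTION

Regression and classification normally rely on examples that show an input $X$ together with its output $Y$. In MU-learning, each of the two is observed only alongside a third variable $U$. Yamane et al. (2021) introduced this problem and analyzed it for the squared loss.

Yamane et al. (2023), cited below as YCIY, extended the theory to Bregman divergences. Their main guarantee, Theorem 5.1, bounds the excess risk of a two-step method. Their Theorem 5.2 is its counterpart for a joint method. We reprove both. Their separate result on validation intervals is not treated here.

**Our contributions:** (i) We reduce the two-step bound to a four-line calculation and one uniform deviation lemma. (ii) We derive the joint bound from the same lemma, without a case analysis. (iii) We avoid a step of the original two-step proof that does not follow from its assumptions. Apart from elementary inequalities, the only result that our proofs quote is McDiarmid's inequality.

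## 2 PROBLEM SETUP

Let $(X,U,Y)$ take values in $\mathcal X\times\mathcal U\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R^k$. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 2.1** (Bregman loss and risk). For a differentiable, strictly convex $\phi\colon\mathbb R^k\to\mathbb R$, let
$$\ell(y,z):=\phi(y)-\phi(z)-\langle y-z,\nabla\phi(z)\rangle\ge0,\qquad D(Z,W):=\mathbf E[\ell(Z,W)].$$

The data are two independent i.i.d. samples, $S=\{(X_i,U_i)\}_{i=1}^n$ and $S'=\{(U_i',Y_i')\}_{i=1}^{n'}$. The models are classes $\mathcal H_{\rm x}$ of functions $f\colon\mathcal X\to\mathcal Y$ and $\mathcal H_{\rm u}$ of functions $g\colon\mathcal U\to\mathcal Y$. We abbreviate $f(X)$ to $f$ and $g(U)$ to $g$, and set
$$f^*:=\mathbf E[Y\mid X],\qquad g^*:=\mathbf E[Y\mid U].$$
Risks and $L^p$ norms integrate over a fresh $(X,U,Y)$, with the data fixed. As usual, minimizers are taken to exist and suprema to be measurable.

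**Methods.** *2Step-BregMU* computes
$$\hat g\in\operatorname*{arg\,min}_{g\in\mathcal H_{\rm u}}\frac1{n'}\sum_{i=1}^{n'}\ell(Y_i',g(U_i')),\qquad \hat f\in\operatorname*{arg\,min}_{f\in\mathcal H_{\rm x}}\frac1n\sum_{i=1}^n\ell(\hat g(U_i),f(X_i)).$$
To define the joint method, associate with each pair $(f,g)$ the four means
$$m_1:=D(Y,g),\quad m_2:=D(g,f),\quad m_3:=\mathbf E\|Y-g\|^2,\quad m_4:=\mathbf E\|\nabla\phi(g)-\nabla\phi(f)\|^2,$$
and put $B(f,g):=m_1+m_2+\sqrt{m_3m_4}$. Let $\hat B$ be the same expression in the sample averages $\hat m_1,\hat m_3$ over $S'$ and $\hat m_2,\hat m_4$ over $S$. *Joint-BregMU* computes a minimizer $(\hat f_{\rm J},\hat g_{\rm J})$ of $\hat B$ over $\mathcal H_{\rm x}\times\mathcal H_{\rm u}$.

**Assumptions.** These are the conditions of YCIY. Let $\mathcal K:=\mathcal Y\cup\mathcal H_{\rm x}(\mathcal X)\cup\mathcal H_{\rm u}(\mathcal U)$.

- **(i)** $\mathbf E[Y\mid X,U]=\mathbf E[Y\mid U]$ almost surely.
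- **(ii)** $C_{\rm out}:=\sup_{y\in\mathcal K}\|y\|$ and $C_{\rm loss}:=\sup_{y,z\in\mathcal K}\ell(y,z)$ are finite.
- **(iii)** $f^*\in\mathcal H_{\rm x}$ and $g^*\in\mathcal H_{\rm u}$.
- **(iv)** $\phi$ is $L_\phi$-Lipschitz on $\mathcal K$.
- **(v)** There are $C_1,C_2>0$, $p,q,\beta\in[1,\infty]$ and $\alpha\in[1,\infty)$, with $\frac1p+\frac1q\le1$ and $\frac1\alpha+\frac1\beta\le1$, such that for all $Z,W\in\mathcal H_{\rm x}(X)\cup\mathcal H_{\rm u}(U)$,
$$C_1\|Z-W\|_{L^p}^\alpha\le D(Z,W),\qquad\|\nabla\phi(Z)-\nabla\phi(W)\|_{L^q}^\beta\le C_2D(Z,W).$$
For $\beta=\infty$, the second inequality means $\|\nabla\phi(Z)-\nabla\phi(W)\|_{L^q}\le C_2$.
- **(vi)** $c_1:=\inf_g m_3>0$ and $c_2:=\inf_{f,g}m_4>0$.

**Definition 2.2** (Rademacher complexity). For a class $\mathcal A$ of real functions and a sample $T=(T_1,\dots,T_N)$, let
$$\mathfrak R_T(\mathcal A):=\mathbf E_\varepsilon\sup_{a\in\mathcal A}\frac1N\sum_{i=1}^N\varepsilon_ia(T_i)\ \ge0,$$
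where the $\varepsilon_i$ are independent uniform signs. For a vector-valued class, $\mathfrak R_T$ denotes the sum of the complexities of its coordinate classes.

## 3 EXISTING ANALYSES

We first recall the statements to be proved and the arguments already available.

### 3.1 The Bounds of YCIY

Put
$$\Gamma_T(\mathcal H):=2\mathfrak R_T(\phi\circ\mathcal H)+8(L_\phi+C_{\rm out})\big(\mathfrak R_T(\nabla\phi\circ\mathcal H)+\mathfrak R_T(\mathcal H)\big).$$
The complexity terms in YCIY's Eqs. (23) and (25)–(27) are $R_1=\Gamma_{S'}(\mathcal H_{\rm u})$ and $R_2=\Gamma_S(\mathcal H_{\rm u})+\Gamma_S(\mathcal H_{\rm x})$. Those for the joint method agree with these up to constant factors, once misprinted class and sample labels are corrected. Let
$$\tau_1:=R_1+n'^{-1/2},\qquad\tau_2:=R_2+n^{-1/2},\qquad\kappa:=\alpha^{-1}(1-\beta^{-1})^{-1}.$$

Under (i)–(v), their Theorem 5.1 states
$$D(f^*,\hat f)\le\mathcal O_P\big(\tau_1^\kappa+\tau_2+\tau_1^{\kappa/\alpha}\tau_2^{1/\beta}\big).\tag{1}$$
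Under (i)–(iv) and (vi), their Theorem 5.2 states
$$D(f^*,\hat f_{\rm J})\le2\,\mathrm{Bias}+\mathcal O_P(\tau_1+\tau_2),\tag{2}$$
where $\mathrm{Bias}:=\|Y-g^*\|_{L^2}\,\|\nabla\phi(g^*)-\nabla\phi(f^*)\|_{L^2}$.

### 3.2 The Original Proofs

The proof of (1), like that of Yamane et al. (2021), passes through $\bar f:=\mathbf E[\hat g\mid X]$. One decomposition and Hölder estimate split the excess risk at $\bar f$. A second decomposition and Hölder estimate bound $D(f^*,\bar f)$. The remaining quantity $D(\bar f,\hat f)$ is controlled uniformly over both models, by expanding the loss into four terms and rewriting products as squares (their Lemmas C.2–C.5). The proof of (2) adds two concentration lemmas and a two-case analysis of the square root.

The proof of (1) also treats $\bar f$ as a member of $\mathcal H_{\rm x}$, which (iii) does not guarantee. For example, take constant $X$ and $U$, $Y$ uniform on $\{-1,1\}$, $\mathcal Y=[-1,1]$, $\phi(t)=t^2/2$, $\mathcal H_{\rm x}=\{0\}$, $\mathcal H_{\rm u}=\{-1,0,1\}$ and $n'=1$. Then (i)–(v) hold and $D(\bar f,\hat f)=1/2$ for every $n$, although the bound on it in their Eq. (24) tends to zero. Our proof does not use $\bar f$, and shows that (1) is nevertheless correct.

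### 3.3 Related Arguments

We know of no other proof of (1) or (2), but our ingredients have precedents. Comparing a plug-in estimator with the true target and absorbing the cross term is standard in learning with a nuisance parameter (Foster and Syrgkanis, 2023). Dao et al. (2021) apply this approach to distillation with a strongly convex loss and a convex model. Xia and Wainwright (2024) bound the error of training on pseudo-responses by localized complexities. Mulgund and Pabbaraju (2025) use Bregman geometry to compare a teacher with a student from a convex class. Under (i)–(v), the model need not be convex, and the loss need not be convex in the prediction.

## 4 PROPOSED APPROACH

Our proofs use two lemmas. The first collects consequences of one identity.

**Lemma 4.1** (Three-point identity). *For all $y,z,w\in\mathbb R^k$,*
$$\ell(y,w)=\ell(y,z)+\ell(z,w)+\langle y-z,\nabla\phi(z)-\nabla\phi(w)\rangle.\tag{3}$$
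*Assume (ii). If $Z=\mathbf E[Y\mid V]$ for a random variable $V$, and $W$ is a bounded function of $V$, then*
$$D(Y,W)=D(Y,Z)+D(Z,W).\tag{4}$$
*Moreover, $G:=\sup_{z\in\mathcal K}\|\nabla\phi(z)\|$ is finite, and for $y,z,w\in\mathcal K$,*
$$|\ell(y,z)-\ell(y,w)|\le2C_{\rm out}\|\nabla\phi(z)-\nabla\phi(w)\|,\tag{5}$$
$$|\ell(z,w)-\ell(y,w)|\le2G\|z-y\|.\tag{6}$$

Eqs. (3) and (4) are classical (Chen and Teboulle, 1993; Banerjee et al., 2005) and are also used by YCIY. Eq. (5) is a vector form of the known Lipschitz property of canonical proper losses (see, e.g., Nock and Menon, 2020). It lets us apply the next lemma to the loss as a whole, without expanding it.

**Lemma 4.2** (Uniform deviation). *Let $T$ be an i.i.d. sample of size $N$, with sample average $\hat{\mathbf E}$. Let $\{a_t\}$ be a family of $[0,M]$-valued functions, and let $b$ be a fixed $[0,M]$-valued function. Suppose that $\mathcal V=\{v_t\}$ is a uniformly bounded family of $\mathbb R^m$-valued functions with $|a_s-a_t|\le L\|v_s-v_t\|$ pointwise for all $s,t$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
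$$\sup_t\,(\mathbf E-\hat{\mathbf E})[a_t-b]\le4L\,\mathfrak R_T(\mathcal V)+M\sqrt{\frac{8\log(1/\delta)}N}.$$

This combines the usual Rademacher bound (Bartlett and Mendelson, 2002) with the vector contraction inequality of Maurer (2016). The two lemmas are proved in full in Appendices A and D.

## 5 THEORETICAL ANALYSIS

We state the bounds here in asymptotic form. Finite-sample versions and their proofs are in Appendices B and C.

### 5.1 Analysis for 2Step-BregMU

Let $Q_1:=8C_{\rm out}\mathfrak R_{S'}(\nabla\phi\circ\mathcal H_{\rm u})$ and $Q_2:=8C_{\rm out}\mathfrak R_S(\nabla\phi\circ\mathcal H_{\rm x})$.

**Theorem 5.1** (Two-step bound, asymptotic form). *Under (i)–(iii) and (v),*
$$D(f^*,\hat f)\le\mathcal O_P\big((Q_1+n'^{-1/2})^\kappa+Q_2+n^{-1/2}\big).$$

Since $Q_1\le R_1$ and $Q_2\le R_2$, this implies (1) for every admissible $(p,q,\alpha,\beta)$.

The idea is that $f^*$ is a candidate in the second regression, even though it need not be optimal for the labels $\hat g$. Comparing $\hat f$ with $f^*$ through (3) leaves one cross term. By (i) and (v), that term is at most a constant times $\|\hat g-g^*\|_{L^p}D(f^*,\hat f)^{1/\beta}$, and Young's inequality absorbs the last factor.

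### 5.2 Analysis for Joint-BregMU

Let
$$Q:=\mathfrak R_S(\nabla\phi\circ\mathcal H_{\rm x})+\sum_{T\in\{S,S'\}}\big(\mathfrak R_T(\mathcal H_{\rm u})+\mathfrak R_T(\nabla\phi\circ\mathcal H_{\rm u})\big).$$

**Theorem 5.2** (Joint bound, asymptotic form). *Under (i)–(iii) and (vi),*
$$D(f^*,\hat f_{\rm J})\le\mathrm{Bias}+\mathcal O_P\big(Q+n'^{-1/2}+n^{-1/2}\big).$$

Every summand of $Q$ occurs in $R_1+R_2$, so this implies (2). Here we keep YCIY's outline: $B$ dominates the risk, and $\hat B$ is uniformly close to $B$. Lemma 4.2 handles all four means, and one inequality handles the square root. The factor 2 disappears because a cross term that YCIY estimate is zero under (i).

### 5.3 Discussions on the Assumptions

Neither proof uses (iv). The first inequality in (v) is needed only for the pair $(g^*,\hat g)$, and the second only for $(f^*,\hat f)$. Thus the two-step bound needs the convexity condition only on the first model and the smoothness condition only on the second.

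## 6 CONCLUSION

Both excess risk bounds follow from the three-point identity and one uniform deviation lemma. Comparing directly with $\mathbf E[Y\mid X]$ removes the intermediate regression function. Measuring predictions through $\nabla\phi$ removes the term-by-term complexity calculations.

## A Properties of Bregman Divergences

*Proof of Lemma 4.1.* Both sides of (3) expand to $\phi(y)-\phi(w)-\langle y-w,\nabla\phi(w)\rangle$.

Convexity gives $\|\nabla\phi(z)\|\le\max_{\|e\|=1}\phi(z+e)-\phi(z)$, so $\nabla\phi$ is bounded on bounded sets. In particular, $G<\infty$.

For (4), apply (3) to $(Y,Z,W)$. The inner product has conditional mean zero given $V$.

Finally, dropping one nonnegative loss from the right side of (3) shows that both $\ell(y,z)-\ell(y,w)$ and $\ell(z,w)-\ell(y,w)$ are at most $\|y-z\|\,\|\nabla\phi(z)-\nabla\phi(w)\|$. Bounding the first factor by $2C_{\rm out}$, or the second by $2G$, gives (5) and (6) by symmetry. □

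## B Excess Risk Bound for 2Step-BregMU

In (v), $\beta>1$ because $\alpha<\infty$. Let $\gamma:=(1-1/\beta)^{-1}\in[1,\infty)$, so that $\kappa=\gamma/\alpha$. Put $C_3:=C_2^{1/\beta}$ if $\beta<\infty$, and $C_3:=C_2$ otherwise. With the convention $t^0=1$, the second inequality in (v) then reads
$$\|\nabla\phi(Z)-\nabla\phi(W)\|_{L^q}\le C_3D(Z,W)^{1/\beta}.$$

**Theorem B.1** (Two-step bound, finite-sample form). *Assume (i)–(iii) and (v). For $\delta\in(0,1)$, let*
$$r_1:=Q_1+C_{\rm loss}\sqrt{\frac{8\log(1/\delta)}{n'}},\qquad r_2:=Q_2+C_{\rm loss}\sqrt{\frac{8\log(1/\delta)}{n}}.$$
*With probability at least $1-2\delta$,*
$$D(f^*,\hat f)\le C_3^\gamma\,(r_1/C_1)^\kappa+\gamma r_2.$$

*Proof.* By (5), Lemma 4.2 applies to each regression with $L=2C_{\rm out}$ and $M=C_{\rm loss}$:

- On $S'$, take $a_g=\ell(Y,g)$, $v_g=\nabla\phi(g)$ and $b=a_{g^*}$.
- On $S$, condition on the independent sample $S'$, which fixes $\hat g$. Take $a_f=\ell(\hat g,f)$, $v_f=\nabla\phi(f)$ and $b=a_{f^*}$.

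By (iii), the sample averages of $a_{\hat g}-a_{g^*}$ and $a_{\hat f}-a_{f^*}$ are nonpositive. Hence, with probability at least $1-2\delta$,
$$D(Y,\hat g)-D(Y,g^*)\le r_1,\qquad D(\hat g,\hat f)-D(\hat g,f^*)\le r_2.\tag{7}$$
By (4), the first difference equals $D(g^*,\hat g)$. So (v) gives $\|\hat g-g^*\|_{L^p}\le(r_1/C_1)^{1/\alpha}$.

Write $\mathcal E:=D(f^*,\hat f)<\infty$. Then
$$\begin{aligned}
\mathcal E&=D(\hat g,\hat f)-D(\hat g,f^*)+\mathbf E\langle\hat g-f^*,\nabla\phi(\hat f)-\nabla\phi(f^*)\rangle\\
&\le r_2+\mathbf E\langle\hat g-g^*,\nabla\phi(\hat f)-\nabla\phi(f^*)\rangle\\
&\le r_2+C_3(r_1/C_1)^{1/\alpha}\,\mathcal E^{1/\beta}\\
&\le r_2+\gamma^{-1}C_3^\gamma(r_1/C_1)^\kappa+\mathcal E/\beta.
\end{aligned}$$
The first line is (3) at $(\hat g,f^*,\hat f)$. The second uses (7) and replaces $f^*$ by $g^*$ in the left factor. This leaves the expectation unchanged, because the right factor is a function of $X$ and $\mathbf E[g^*\mid X]=f^*$ by (i). The third line is Hölder's inequality with (v). The fourth is Young's inequality, and is an equality when $\beta=\infty$.

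Subtract $\mathcal E/\beta$ and multiply by $\gamma$. □

Since $\delta$ is arbitrary, Theorem 5.1 follows. Compared with YCIY's finite-sample bound, their Eqs. (17)–(18), Theorem B.1 has $Q_1,Q_2$ in place of $R_1,R_2$, no third term, and the constant factor $\gamma$ on the second term. In all their examples, $\gamma\le2$.

## C Excess Risk Bound for Joint-BregMU

Set $M:=\max\{C_{\rm loss},4C_{\rm out}^2,4G^2\}$ and $L:=8\max\{C_{\rm out},G\}$.

**Theorem C.1** (Joint bound, finite-sample form). *Assume (i)–(iii) and (vi). For $\delta\in(0,1)$, let*
$$\eta:=4LQ+M\sqrt{8\log(1/\delta)}\,\big(n'^{-1/2}+n^{-1/2}\big),\qquad\Delta:=4\Big(1+\frac M{\sqrt{c_1c_2}}\Big)\eta.$$
*With probability at least $1-8\delta$,*
$$B(\hat f_{\rm J},\hat g_{\rm J})\le\inf_{f,g}B(f,g)+\Delta\qquad\text{and}\qquad D(f^*,\hat f_{\rm J})\le\mathrm{Bias}+\Delta.$$

*Proof.* The integrands of $m_1,\dots,m_4$ lie in $[0,M]$. Those of $m_1,m_3$ are $L$-Lipschitz in $v=(g,\nabla\phi(g))$, and those of $m_2,m_4$ are $L$-Lipschitz in $v=(g,\nabla\phi(g),\nabla\phi(f))$. This follows from (5), (6) and $|\|z\|^2-\|w\|^2|\le(\|z\|+\|w\|)\|z-w\|$.

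Apply Lemma 4.2 with $b=0$ to each integrand $a$ and to $M-a$. With probability at least $1-8\delta$, we get $|\hat m_j-m_j|\le\eta$ for all $j$, $f$ and $g$. Since $|\sqrt{\hat x}-\sqrt x|\le|\hat x-x|/\sqrt x$ for $\hat x\ge0$ and $x>0$,
$$\sup_{f,g}|\hat B-B|\le2\eta+\frac{2M\eta}{\sqrt{c_1c_2}}=\frac\Delta2.$$
The first claim follows because $(\hat f_{\rm J},\hat g_{\rm J})$ minimizes $\hat B$.

Eq. (3) at $(Y,g,f)$ and the Cauchy–Schwarz inequality give $D(Y,f)\le B(f,g)$. By (i), Eq. (4) applies with $V=(X,U)$, $Z=g^*$ and $W=f^*$, and gives $B(f^*,g^*)=D(Y,f^*)+\mathrm{Bias}$. Therefore, by (4) with $V=X$, the first claim and (iii),
$$D(f^*,\hat f_{\rm J})=D(Y,\hat f_{\rm J})-D(Y,f^*)\le B(f^*,g^*)+\Delta-D(Y,f^*)=\mathrm{Bias}+\Delta.\qquad\square$$

Since $\delta$ is arbitrary, Theorem 5.2 follows.

## D Lemma for the Excess Risk Bounds

We use the following inequality of McDiarmid (1989). Suppose that a function $\Psi$ of $N$ independent variables changes by at most $c$ when any one of them is changed. Then, with probability at least $1-\delta$,
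$$\Psi\le\mathbf E\Psi+c\sqrt{N\log(1/\delta)/2}.$$

*Proof of Lemma 4.2.* Let $\mathcal A:=\{a_t\}$ and $\Psi:=\sup_t(\mathbf E-\hat{\mathbf E})[a_t-b]-2\mathfrak R_T(\mathcal A)$.

**Concentration.** Let $\tilde T$ be an independent copy of $T$. Jensen's inequality and the exchangeability of $T_i$ and $\tilde T_i$ give
$$\mathbf E\sup_t(\mathbf E-\hat{\mathbf E})[a_t]\le\mathbf E\sup_t\frac1N\sum_i\varepsilon_i\big(a_t(\tilde T_i)-a_t(T_i)\big)\le2\,\mathbf E\,\mathfrak R_T(\mathcal A).$$
As $(\mathbf E-\hat{\mathbf E})[b]$ has mean zero, $\mathbf E\Psi\le0$. Changing one $T_i$ changes each of the two terms of $\Psi$ by at most $2M/N$. Hence $\Psi\le M\sqrt{8\log(1/\delta)/N}$ with probability at least $1-\delta$.

**Contraction.** It remains to show that $\mathfrak R_T(\mathcal A)\le2L\,\mathfrak R_T(\mathcal V)$. The argument is Maurer's (2016), which extends that of Meir and Zhang (2003).

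Let $\sigma$ be uniform on $\{-1,1\}^m$, let $w\in\mathbb R^m$, and put $\xi:=\langle\sigma,w\rangle$. Then $\mathbf E\xi^2=\|w\|^2$ and $\mathbf E\xi^4\le3\|w\|^4$. Hölder's inequality $(\mathbf E\xi^2)^3\le(\mathbf E|\xi|)^2\,\mathbf E\xi^4$ therefore gives $\|w\|\le2\,\mathbf E|\langle\sigma,w\rangle|$.

Consequently, at any fixed sample point and for any bounded real family $(h_t)$,
$$\begin{aligned}
\mathbf E_\varepsilon\sup_t(h_t+\varepsilon a_t)&=\tfrac12\sup_{s,t}(h_s+h_t+a_s-a_t)\\
&\le\tfrac12\,\mathbf E_\sigma\sup_{s,t}\big(h_s+h_t+2L|\langle\sigma,v_s-v_t\rangle|\big)\\
&=\mathbf E_\sigma\sup_t\big(h_t+2L\langle\sigma,v_t\rangle\big).
\end{aligned}$$
In the last step, symmetry in $s,t$ removes the absolute value, and $-\sigma$ has the same law as $\sigma$.

Apply this for $i=1,\dots,N$ in turn, conditioning on the other signs, to replace $\varepsilon_ia_t(T_i)$ by $2L\langle\sigma_i,v_t(T_i)\rangle$, where the $\sigma_i$ are independent copies of $\sigma$. Taking the supremum separately in each coordinate then gives
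$$\mathfrak R_T(\mathcal A)\le\frac{2L}N\,\mathbf E_\sigma\sup_t\sum_i\langle\sigma_i,v_t(T_i)\rangle\le2L\,\mathfrak R_T(\mathcal V).\qquad\square$$
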